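# Feasibility-Preserving Primal Heads for Max-Cut Need Rank Treewidth Plus One

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural surrogates for the Max-Cut semidefinite program obtain primal feasibility by predicting one unit vector in $\mathbb R^r$ per vertex. Every instance has an optimal solution of rank below $\sqrt{2n}$, which suggests that a small $r$ suffices. We show that this fails once the vectors depend continuously on the edge weights, whatever the depth, width, or expressivity of the network. For signed weights on a graph $H$, arbitrarily small error is possible if and only if $r$ exceeds the treewidth of $H$. For nonnegative weights on $n$ vertices, the threshold is $n-1$. Below it, every continuous predictor attains at most half of the optimum on some bipartite instance. On planar graphs, the best worst-case error at rank $r$ is $\Theta(r^{-2})$. On a subgraph-closed class of bounded degree, it tends to zero with $r$ exactly when the class is hyperfinite. A quantitative form of the obstruction holds for unweighted graphs.

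## 1 Introduction

Exact solvers for the *Max-Cut problem* spend much of their time on *semidefinite programming* (SDP) relaxations. Chen et al. [1] replace these solves with a *graph neural network* (GNN) whose outputs are feasible by construction. Its dual head supplies bounds for pruning. Its *primal head* outputs unit vectors $o_1,\dots,o_n\in\mathbb R^r$, which are rounded to cuts by the Goemans–Williamson algorithm [2].

The expressivity theory behind this design [1, 3] concerns the entries of the optimal matrix. It does not cover the factor that the primal head outputs, and so it leaves a basic question open: *how large must $r$ be?*

For one instance at a time, the answer is classical. Some optimal solution has rank $r$ with $r(r+1)/2\le n$ [4, 5], and rank $O(1/\varepsilon)$ suffices for error $\varepsilon$ [6]. A network, however, must choose factors for all instances at once, continuously in the weights. This changes the answer. For $n=100$, every instance has an optimal solution of rank at most $13$, yet every continuous head of rank $98$ loses half of the optimum on some bipartite instance.

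**Contributions** We determine the rank that a continuous primal head needs.

1. For signed weights on any graph $H$, the rank needed for arbitrarily small error is exactly $\operatorname{tw}(H)+1$, where $\operatorname{tw}$ denotes treewidth.
2. For nonnegative weights on $n$ vertices, rank $n-1$ gives ratios arbitrarily close to $1$, while no smaller rank beats $1/2$.
3. At fixed rank, we prove a constant gap on expanders and tight rates on planar graphs and grids. We also characterize the subgraph-closed classes of bounded degree on which the rank can be independent of $n$.
4. On unweighted graphs, with no continuity assumption, an accurate head of rank $r=o(n)$ must move its vectors by $\Omega(1/\sqrt r)$ in root mean square under some single edge change.

*In short, low-rank factorization is a bottleneck of its own, which a more expressive GNN cannot remove.*

### 1.1 Related work

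**GNNs for SDPs** Qian and Morris [3] identify a Weisfeiler–Leman test that suffices for linear SDPs, and Chen et al. [1] specialize it to Max-Cut. The normalized low-rank head comes from Yau et al. [7], following Burer and Monteiro [8]. An equivariant head without vertex identifiers already fails on vertex-transitive graphs, where all its vectors coincide. Our obstruction is different and persists when identifiers are supplied.

**Low-rank solutions** The Barvinok–Pataki bound [4, 5] is attained even by unweighted graphs [9]. The closest graph parameters to ours are the *extreme Gram dimension* [10] and the *Gram dimension* [11]. They measure the rank needed to solve one instance on $H$, and to complete one partial matrix on $H$, respectively. Both are at most $\operatorname{tw}(H)+1$, and our upper bound is a continuous version of that completion argument. Neither yields our lower bound: both are $O(\sqrt n)$ on cubic expanders, whose treewidth is linear. Rank thresholds for the Burer–Monteiro landscape [12, 13] also concern one instance at a time.

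**Topological obstructions** Dym et al. [14] rule out continuous canonicalization for several group actions. Closest in spirit, Heightman et al. [15] show that topology can prevent a continuous network from representing the ground states of a family of Hamiltonians. Our use of the Borsuk–Ulam theorem descends from Lovász [16] and from the topological Radon theorem [17]. The new step is to combine it with the havens of Seymour and Thomas [18], which gives an exact threshold for every graph.

**Sensitivity** Fleming and Yoshida [19] prove sensitivity lower bounds for randomized algorithms that output cuts. Our bound concerns deterministic vector solutions and depends on their rank.

### 1.2 Background

**The Max-Cut relaxation** A *host* is a graph $H=([n],E)$ with $m$ edges, listing the pairs that may carry weight. After scaling, instances lie in $\mathcal W=\{w\in\mathbb R^E:\|w\|_1\le1\}$. Signed weights occur in the benchmarks of [1] and arise under branching. Let $\mathcal E_n$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal, and put
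$$f_w(X)=\tfrac12\sum_{ij\in E}w_{ij}(1-X_{ij}),\qquad \operatorname{sdp}(w)=\max_{X\in\mathcal E_n}f_w(X).$$

**Primal heads** A *head* of rank $r\ge1$ is a continuous map $w\mapsto(o_1(w),\dots,o_n(w))$ from $\mathcal W$ to tuples of unit vectors in $\mathbb R^r$. A *soft head* only needs $\|o_i\|\le1$, and its Gram matrix is made feasible by resetting the diagonal to one. In both cases,
$$\operatorname{val}(w)=\tfrac12\sum_{ij\in E}w_{ij}\bigl(1-\langle o_i,o_j\rangle\bigr),\qquad \operatorname{gap}(o)=\max_{w\in\mathcal W}\bigl(\operatorname{sdp}(w)-\operatorname{val}(w)\bigr).$$
We write $\operatorname{gap}_r(H)$ for the infimum of $\operatorname{gap}(o)$ over heads of rank $r$. It is nonincreasing in $r$. For a class $\mathcal H$, let $\operatorname{gap}_r(\mathcal H)=\sup_{H\in\mathcal H}\operatorname{gap}_r(H)$.

**Networks as heads** A network built from continuous operations and followed by $z\mapsto z/\|z\|$ is a head, provided its output is defined on every instance. With the guarded normalization $z/\max(\|z\|,\tau)$, it is always a soft head. This covers the MC-MPNN of [1], and their δ-MC-MPNN whenever a zero weight sends a zero message. Identifiers, positional encodings of the host, and fixed random features are all allowed. Conversely, every head is a uniform limit of normalized multilayer perceptrons applied to $w$.

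## 2 The rank of a primal head

We state the results here. Appendix A lists the cited tools, and Appendix B contains the proofs.

### 2.1 The exact threshold

An instance determines its best cut only up to exchanging the two sides. A factor must break this tie, by placing one side near some vector $u$ and the other near $-u$. We construct an $r$-dimensional sphere of planted cuts on which antipodal points give the same instance with the sides exchanged. An accurate head would then define an odd, nowhere vanishing map $S^r\to\mathbb R^r$, which is impossible.

Along this sphere, at most $r$ vertices are changing sides at any point. To define $u$, we need a consistent choice of one component of the remaining graph. Such a choice exists precisely when $r\le\operatorname{tw}(H)$.

**Theorem 2.1.** *For every host $H$,*
$$\operatorname{gap}_r(H)=0\quad\Longleftrightarrow\quad r\ge\operatorname{tw}(H)+1.$$
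*If $r\le\operatorname{tw}(H)$, every head of rank $r$ loses at least $1/(2mn)$ on an instance that has an optimal solution of rank one. The same holds for soft heads if $r\le\operatorname{tw}(H)-1$.*

The difficulty lies entirely in the factorization, since near-optimal *matrices* can always be chosen continuously (Lemma B.2).

### 2.2 The loss below the threshold

On complete hosts the loss is large, even without negative weights. Let $\mathcal W_+$ be the set of nonnegative weights on $K_n$ that sum to one.

**Theorem 2.2.** *Let $n\ge3$, and consider heads defined on $\mathcal W_+$.*

*(a) For every soft head of rank $r\le n-2$, there is $w\in\mathcal W_+$ with bipartite support such that $\langle o_i(w),o_j(w)\rangle\ge0$ whenever $w_{ij}>0$.*

*(b) For any list of soft heads whose ranks sum to at most $n-2$, there is one $w\in\mathcal W_+$ with bipartite support on which all of them have value at most $1/2$.*

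*(c) For every $\varepsilon>0$, some head of rank $n-1$ loses at most $\varepsilon$ throughout $\mathcal W_+$.*

In (a), the maximum cut has weight $1$. The predicted value is at most $1/2$, and so is the expected weight of a hyperplane cut. The soft head $o\equiv0$ has value $1/2$ everywhere. Thus, in the worst case, rank $n-2$ is no better than ignoring the input. Part (b) shows that keeping the best prediction from several fixed seeds does not help until their total rank reaches $n-1$.

For constant heads, (a) reduces to Rankin's observation that $r+2$ vectors in $\mathbb R^r$ cannot be pairwise obtuse [20].

A similar loss occurs on sparse hosts that expand well.

**Proposition 2.3.** *Let $H$ have $m\ge1$ edges, maximum degree $D$, and second-largest adjacency eigenvalue $\lambda_2$. Every soft head of rank $r$ satisfies*
$$\operatorname{gap}(o)\ge\frac12-\frac{2rD+n\max(\lambda_2,0)}{4m}.$$

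For an Erdős–Rényi host of fixed density, this is $1/2-r/n-o(1)$ with high probability. The soft head $o\equiv0$ has gap at most $1/2$ on every host.

### 2.3 When a small rank suffices

For fixed accuracy, the rank can be much smaller than the treewidth. We cover the host by overlapping pieces of small treewidth and blend their heads. On planar graphs and grids, this is optimal up to constants.

**Theorem 2.4.** *The class of planar graphs has $\operatorname{gap}_r=\Theta(r^{-2})$. For fixed $d\ge2$, the class of grids $[N]^d$ has $\operatorname{gap}_r=\Theta(r^{-2/(d-1)})$.*

A class is *hyperfinite* if for every $\varepsilon>0$ there is $K$ such that each of its graphs splits into components of size at most $K$ after deleting at most an $\varepsilon$-fraction of the vertices.

**Theorem 2.5.** *Let $\mathcal H$ have bounded degree and be closed under subgraphs. Then $\operatorname{gap}_r(\mathcal H)\to0$ as $r\to\infty$ if and only if $\mathcal H$ is hyperfinite.*

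Without continuity, rank $r\ge2$ gives error at most $1/(r-1)$ on every graph [6]. With continuity, every non-hyperfinite class as above has an error floor that no fixed rank removes.

### 2.4 Unweighted instances

There are finitely many unweighted graphs on $[n]$, so continuity places no restriction on them. The obstruction appears instead as instability. Let $o$ assign vectors in the unit ball of $\mathbb R^r$ to the vertices of each such graph. We say that $o$ has *sensitivity* at most $\eta$ if
$$\frac1n\sum_i\|o_i(G)-o_i(G')\|^2\le\eta^2$$
whenever $G$ and $G'$ differ in one edge. Here $\operatorname{val}(G)$ is computed with unit weights.

**Theorem 2.6.** *Let $k=r+1\le n/2$. If $o$ has sensitivity at most $\eta$, then some graph $G$ has a cut of size at least $n^2/4-kn$, while*
$$\operatorname{val}(G)\le\Bigl(\frac12+\frac{k\eta^2}{8}\Bigr)\frac{n^2}{4}+2kn.$$
*In contrast, for every $\varepsilon>0$, some map of rank $n$ loses at most $\varepsilon n^2$ on every graph and has $\eta^2\le1/(\varepsilon\sqrt n)$.*

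For $r=o(n)$, a ratio of $3/4$ therefore requires $\eta^2\ge(2-o(1))/(r+1)$. At constant rank, changing one edge must sometimes move a constant fraction of all vectors by a constant distance.

## 3 Conclusion

A continuous primal head needs rank exactly $\operatorname{tw}(H)+1$ for arbitrarily small error, and rank $n-1$ on general nonnegative instances. Small ranks give good approximations on planar hosts and grids, but fail badly on dense or expanding ones. On those hosts, uniform accuracy requires a rank that grows with $n$, a direct prediction of the matrix, fresh randomness, or a discontinuous step.

**Limitations and possible future directions** Our lower bounds are worst-case statements with any random seed fixed in advance. They do not bound the average error on a training distribution. They also leave the correctness of the solver in [1] intact, since it prunes with dual bounds, and its local search may repair a poor rounded cut. Our upper bounds use vertex labels and do not control network size. Two questions remain open: the exact threshold for nonnegative weights on an arbitrary host, and the analogue of Theorem 2.5 for unbounded degree.

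## A Extended background

We use the following known results.

**Fact 1** (Borsuk–Ulam). Every continuous odd map $S^k\to\mathbb R^k$ has a zero.

**Fact 2** (Havens [18]). There is a map $\beta$ assigning to each set $Z$ of at most $\operatorname{tw}(H)$ vertices the vertex set of a component of $H-Z$, such that $Z'\subseteq Z$ implies $\beta(Z)\subseteq\beta(Z')$.

**Fact 3** (Standard). A graph of treewidth $k\ge1$ is a spanning subgraph of a *$k$-tree*. This is a graph built from $K_{k+1}$ by repeatedly adding a vertex adjacent to an existing $k$-clique.

**Fact 4** ([21]). A planar graph of radius at most $h$ has treewidth at most $3h+1$. By contracting earlier layers, the same bound holds for any $h$ consecutive breadth-first layers of a planar graph.

**Fact 5** ([22]; see [23, Section 3]). Let $\mathcal H$ be a hyperfinite, subgraph-closed class of bounded degree. For every $\varepsilon>0$ there is $K$ with the following property. Each $H\in\mathcal H$ has a random vertex set $Y$ such that $\Pr[i\in Y]\le\varepsilon$ for every vertex $i$, and all components of $H-Y$ have at most $K$ vertices.

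## B Omitted proofs

### B.1 A sphere of planted cuts

**Lemma B.1.** *Let $1\le k\le n-1$. There are an odd Lipschitz map $s:S^k\to[-1,1]^n$ and sets $Z(x)=Z(-x)\subseteq[n]$ such that:*

*(i) $|Z(x)|\le k$, and $|s_i(x)|=1$ for $i\notin Z(x)$;*

*(ii) $Z(x')\subseteq Z(x)$ for all $x'$ in a neighborhood of $x$.*

*Proof.* For $x\in S^k$, the polynomial $P_x(t)=\sum_{l=0}^kx_lt^l$ has at most $k$ roots. Hence the $(k+1)$-st smallest of $|P_x(1)|,\dots,|P_x(n)|$ is positive. By compactness, it exceeds some $\tau>0$ for all $x$. Let $s_i(x)$ be $P_x(i)/\tau$ clipped to $[-1,1]$, and put $Z(x)=\{i:|P_x(i)|\le\tau\}$. Then (i) holds by construction, and (ii) holds because $|P_x(i)|>\tau$ is an open condition. ∎

Given a soft head $o$, define
$$w_{ij}(x)=-\frac{s_i(x)s_j(x)}m,\qquad u_i(x)=s_i(x)\,o_i(w(x)).\tag{1}$$
Then $w(x)\in\mathcal W$ is even in $x$, so each $u_i$ is continuous and odd.

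The cut given by the signs of $s(x)$ cuts every positive edge and no negative edge. It is therefore optimal for the SDP, and $\operatorname{sdp}(w)=\frac12\sum_{ij}(w_{ij}+|w_{ij}|)$. Consequently,
$$\operatorname{sdp}(w)-\operatorname{val}(w)=\frac1{2m}\sum_{ij\in E}\bigl(|s_is_j|-\langle u_i,u_j\rangle\bigr)\ge\frac1{2m}\sum_{ij\in E(H-Z(x))}\bigl(1-\langle u_i,u_j\rangle\bigr).\tag{2}$$
The inequality holds because every term is nonnegative.

For a path $\gamma$ of length $|\gamma|\ge1$ from $b$ to $c$, we also have
$$1-\langle u_b,u_c\rangle\le|\gamma|\sum_{ij\in\gamma}\bigl(1-\langle u_i,u_j\rangle\bigr).\tag{3}$$
To see this, extend each $u_i$ to a unit vector $\hat u_i$ using a private extra coordinate. Then $1-\langle u_i,u_j\rangle=\frac12\|\hat u_i-\hat u_j\|^2$ for $i\ne j$, and (3) follows from the triangle and Cauchy–Schwarz inequalities.

### B.2 Proof of Theorem 2.1

We first choose near-optimal matrices continuously.

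**Lemma B.2.** *For every $\varepsilon>0$ there is a continuous map $X:\mathcal W\to\mathcal E_n$ with $X(w)\succ0$ and $f_w(X(w))\ge\operatorname{sdp}(w)-\varepsilon$.*

*Proof.* For $0<\mu<1$, let $X_\mu(w)$ maximize $f_w(X)-\mu\|X\|_F^2$ over $\mathcal E_n$. It is the Euclidean projection of a linear function of $w$ onto $\mathcal E_n$, so it is continuous. It loses at most $\mu n^2$. Since $f_w$ varies by at most $1$ on $\mathcal E_n$, the matrix $(1-\mu)X_\mu+\mu I$ loses at most $\mu(n^2+1)$. Take $\mu$ small. ∎

**Upper bound.** Edgeless hosts are trivial, so let $k=\operatorname{tw}(H)\ge1$. Take a $k$-tree containing $H$, and take $X=X(w)$ from Lemma B.2. We construct unit vectors in $\mathbb R^{k+1}$ with $\langle o_i,o_j\rangle=X_{ij}$ on every edge of the $k$-tree.

On the initial clique, use the Cholesky factor of the corresponding block of $X$. Suppose that $i$ is attached to the $k$-clique $C$. Let $V$ be the $(k+1)\times k$ matrix with columns $o_j$, $j\in C$. By induction, $V^\top V=X_{CC}\succ0$. The generalized cross product of the columns is therefore nonzero. Normalizing it gives a unit vector $\nu$ that is orthogonal to them and continuous in $w$. Set
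$$o_i=VX_{CC}^{-1}X_{Ci}+\sqrt{1-X_{iC}X_{CC}^{-1}X_{Ci}}\;\nu.$$
The radicand is a Schur complement in a positive definite matrix, so it is positive. We have $\|o_i\|=1$ and $V^\top o_i=X_{Ci}$. The resulting head has $\operatorname{val}(w)=f_w(X)$, so its gap is at most $\varepsilon$.

**Lower bound.** Let $o$ be a head of rank $r\le\operatorname{tw}(H)$, or a soft head of rank $r\le\operatorname{tw}(H)-1$. Use (1) with $k=r$, and take $\beta$ from Fact 2.

The sets $U_i=\{x\in S^r:i\in\beta(Z(x))\}$ are symmetric under $x\mapsto-x$. They are open by Lemma B.1(ii) and the monotonicity of $\beta$. Let $p_i(x)$ be the distance from $x$ to the complement of $U_i$, or $1$ if that complement is empty. Then $p_i$ is continuous, even, and positive exactly on $U_i$.

By Fact 1, the odd map $\sum_ip_iu_i$ vanishes at some $x$. With $B=\beta(Z(x))$, this says
$$\sum_{i\in B}p_iu_i=0,\qquad p_i>0\text{ for all }i\in B.$$
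Fix $b\in B$. We claim that $B\ne\{b\}$. For a head, this holds because $\|u_b\|=1$. For a soft head, it holds because $\beta(Z(x)\cup\{b\})$ is a nonempty subset of $B\setminus\{b\}$.

Taking the inner product with $u_b$ gives
$$\sum_{i\in B\setminus\{b\}}p_i\langle u_b,u_i\rangle=-p_b\|u_b\|^2\le0.$$
Thus $\langle u_b,u_c\rangle\le0$ for some $c\in B\setminus\{b\}$. Since $B$ is a component of $H-Z(x)$, it contains a path from $b$ to $c$ of length less than $n$. By (2) and (3), the loss on $w(x)$ is at least $1/(2mn)$. ∎

### B.3 Proof of Theorem 2.2

We need a common form of the Borsuk–Ulam and Brouwer theorems, which we derive from the former.

**Lemma B.3.** *Let $Q\subset\mathbb R^d$ be nonempty, compact, and convex. Let $F:S^r\times Q\to\mathbb R^r$ and $T:S^r\times Q\to Q$ be continuous, with $F$ odd and $T$ even in the first argument. Then there is $(x,w)$ with $F(x,w)=0$ and $T(x,w)=w$.*

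*Proof.* For $z\in\mathbb R^{r+1}\setminus\{0\}$ and $M\in\mathbb R^{d\times(r+1)}$, let $x=z/\|z\|$, and let $w$ be the projection of $Mz/\|z\|^2$ onto $Q$. Define
$$\Psi(z,M)=\bigl(\|z\|F(x,w),\;M-T(x,w)z^\top\bigr),\qquad \Psi(0,M)=(0,M).$$
The map $\Psi$ is continuous because $F$ and $T$ are bounded. It is odd because negating $(z,M)$ negates $x$ and preserves $w$. Its domain has one more dimension than its target, so by Fact 1 it vanishes at some $(z,M)\ne0$. Necessarily $z\ne0$. Then $F(x,w)=0$ and $Mz/\|z\|^2=T(x,w)\in Q$, so $w=T(x,w)$. ∎

For (a) and (b), let $S^r$ be the unit sphere of an $(r+1)$-dimensional subspace of $\{x\in\mathbb R^n:\sum_ix_i=0\}$. Every $x\in S^r$ has entries of both signs. Write $t_+=\max(t,0)$. If $\sum_ix_io_i=0$, then
$$\sum_{i<j}(-x_ix_j)_+\langle o_i,o_j\rangle=\Bigl\langle\sum_i(x_i)_+o_i,\sum_j(-x_j)_+o_j\Bigr\rangle=\Bigl\|\sum_i(x_i)_+o_i\Bigr\|^2\ge0.\tag{4}$$

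**Part (a).** Fix $\delta>0$ and put
$$F(x,w)=\sum_ix_io_i(w),\qquad c_{ij}(x,w)=(-x_ix_j)_+\bigl(\langle o_i(w),o_j(w)\rangle+\delta\bigr)_++\|F(x,w)\|.$$
The vector $c$ never vanishes. Indeed, if $F=0$, then (4) gives a pair with $x_ix_j<0$ and $\langle o_i,o_j\rangle\ge0$.

Apply Lemma B.3 with $Q=\mathcal W_+$ and $T=c/\|c\|_1$. We obtain an instance $w^\delta$ supported on pairs with $x_ix_j<0$ and $\langle o_i(w^\delta),o_j(w^\delta)\rangle>-\delta$. In particular, its support is bipartite.

Let $w^\delta\to w$ along a sequence $\delta\to0$. The support of $w$ is eventually contained in that of $w^\delta$, so it is bipartite. By continuity, all its edges have nonnegative inner product.

**Part (b).** Let $r$ be the total rank, and let $w(x)\in\mathcal W_+$ be proportional to $(-x_ix_j)_+$. Concatenate the odd maps $\sum_ix_io_i(w(x))$ over all heads in the list, and apply Fact 1. At the resulting zero, (4) gives value at most $1/2$ for each head.

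**Part (c).** Let $v_1,\dots,v_n$ be the rows of $X(w)^{1/2}$, with $X$ from Lemma B.2. They are linearly independent unit vectors. Let $c$ be the point of their affine hull closest to the origin. The vectors $v_i-c$ have a common length $\rho\in(0,1]$ and lie in the span of $v_2-v_1,\dots,v_n-v_1$.

Let $o_i\in\mathbb R^{n-1}$ be the coordinates of $(v_i-c)/\rho$ in the Gram–Schmidt basis of that span. These are unit vectors, continuous in $w$, and $\|o_i-o_j\|\ge\|v_i-v_j\|$. Since $w\ge0$,
$$\operatorname{val}(w)=\tfrac14\sum_{i<j}w_{ij}\|o_i-o_j\|^2\ge f_w(X(w))\ge\operatorname{sdp}(w)-\varepsilon.\qquad∎$$

### B.4 Proof of Proposition 2.3

The bound is negative for $r\ge n$, so assume $r<n$ and use (1) with $k=r$. Let $\psi$ be a top eigenvector of the adjacency matrix. By Fact 1, some $x$ satisfies $\sum_i\psi_iu_i=0$. Applying the variational characterization of $\lambda_2$ in each of the $r$ coordinates gives
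$$\sum_{ij\in E}\langle u_i,u_j\rangle\le\frac{\lambda_2}2\sum_i\|u_i\|^2\le\frac n2\max(\lambda_2,0).$$
At most $rD$ edges meet $Z(x)$, so $\sum_{ij\in E}|s_is_j|\ge m-rD$. Substitute both bounds into the equality in (2). ∎

### B.5 Proof of Theorem 2.4

The next lemma adapts the IMS localization formula from spectral theory to heads. Applied to planar graphs, it gives a smooth form of Baker's layering technique [24].

**Lemma B.4.** *Let $\Phi_1,\dots,\Phi_n\in\mathbb R_{\ge0}^N$ be unit vectors with $\|\Phi_i-\Phi_j\|^2\le\theta$ on every edge. Suppose that for each $a\in[N]$, the subgraph $H_a$ induced by $\{i:\Phi_i(a)>0\}$ has treewidth at most $k$. Then $\operatorname{gap}_{N(k+1)}(H)\le\theta/4$.*

*Proof.* By Theorem 2.1, each $H_a$ has a head $o^a$ of rank $k+1$ and gap at most $\varepsilon$. Define
$$w^a_{ij}=w_{ij}\Phi_i(a)\Phi_j(a),\qquad o_i(w)=\bigl(\Phi_i(a)\,o_i^a(w^a)\bigr)_{a\in[N]},$$
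with a zero block when $i\notin H_a$. Since $\|w^a\|_1\le1$, this is a head.

Let $X^*$ be optimal for $w$. Its restriction to $H_a$ is feasible there, so
$$\sum_{ij}w^a_{ij}\langle o^a_i,o^a_j\rangle\le\sum_{ij}w^a_{ij}X^*_{ij}+2\varepsilon.$$
Summing over $a$ gives
$$\operatorname{sdp}(w)-\operatorname{val}(w)\le\tfrac12\sum_{ij}w_{ij}X^*_{ij}\bigl(\langle\Phi_i,\Phi_j\rangle-1\bigr)+N\varepsilon\le\theta/4+N\varepsilon.$$
Let $\varepsilon\to0$. ∎

**Upper bounds.** For an integer $q\ge1$, put
$$\varphi(t)=\Bigl(\bigl|\cos\tfrac{\pi t}{2q}\bigr|,\ \bigl|\sin\tfrac{\pi t}{2q}\bigr|\Bigr).$$
Then $\|\varphi(t+1)-\varphi(t)\|\le\pi/(2q)$, and each coordinate vanishes on a residue class modulo $2q$.

For a planar host, let $\Phi_i=\varphi(t_i)$, where $t_i$ is the breadth-first depth of $i$ in its component. Each component of $H_a$ occupies at most $2q-1$ consecutive layers. By Fact 4, its treewidth is at most $6q-2$. Hence $\operatorname{gap}_{12q}(H)\le\pi^2/(16q^2)$.

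For a grid vertex $i=(i_1,\dots,i_d)$, let $\Phi_i=\varphi(i_1)\otimes\dots\otimes\varphi(i_{d-1})$. There are $2^{d-1}$ subgraphs $H_a$. Their components are boxes with at most $(2q-1)^{d-1}$ vertices for each value of $i_d$. Ordering a box slice by slice bounds its bandwidth, and thus its treewidth, by the same number. Hence rank $(4q)^{d-1}$ gives gap at most $\pi^2/(16q^2)$.

**Lower bounds.** Let $H=[\ell]^d$ with $\ell=\lceil(4dr)^{1/(d-1)}\rceil$, and let $o$ be a head of rank $r$. Use (1) with $k=r$. By Fact 1, some $x$ satisfies $\sum_iu_i=0$.

Choose vertices $b,c$ independently and uniformly, so that $\mathbb E[1-\langle u_b,u_c\rangle]=1$. Let $\gamma$ be the shortest path from $b$ to $c$ that corrects the coordinates in order. Its length is at most $d\ell$.

A fixed vertex lies on the $t$-th leg only if it agrees with $c$ before coordinate $t$ and with $b$ after it. This has probability $\ell^{1-d}$. Thus $\gamma$ contains a given vertex with probability at most $d\ell^{1-d}$, and a given edge with probability at most $\ell^{1-d}$.

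It follows that $\gamma$ meets $Z(x)$ with probability at most $1/4$. This event contributes at most $1/2$ to the expectation. The case $b=c\notin Z(x)$ contributes zero. Applying (3) to the remaining paths gives
$$\frac12\le d\ell^{2-d}\sum_{ij\in E(H-Z(x))}\bigl(1-\langle u_i,u_j\rangle\bigr).$$
Since $m\le d\ell^d$, (2) yields $\operatorname{gap}(o)\ge1/(4d^2\ell^2)$. The case $d=2$ also gives the planar lower bound. ∎

### B.6 Proof of Theorem 2.5

Let $D$ bound the degrees.

**Hyperfinite classes.** Fix $\varepsilon>0$, and take $K$ and $Y$ from Fact 5. Let $\rho_i$ be the smallest vertex in the component of $i$ in $H-Y$, with $\rho_i=i$ if $i\in Y$. Then $\rho_i$ is within distance $K-1$ of $i$.

Greedily color the vertices so that distinct vertices within distance $2K$ have different colors. The number of colors is bounded in terms of $D$ and $K$. Put
$$\Phi_i(a)=\Pr[\rho_i\text{ has color }a]^{1/2}.$$
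On an edge $ij$, we have $\Pr[\rho_i\ne\rho_j]\le2\varepsilon$. Hence
$$\|\Phi_i-\Phi_j\|^2\le\sum_a|\Phi_i(a)^2-\Phi_j(a)^2|\le4\varepsilon.$$
Each vertex of $H_a$ is within distance $K-1$ of a unique vertex of color $a$, and adjacent vertices of $H_a$ share that vertex. So each component of $H_a$ has at most $(D+1)^K$ vertices. Lemma B.4 gives gap at most $\varepsilon$ at a rank depending only on $D$ and $K$.

**Other classes.** Suppose that $\mathcal H$ is not hyperfinite. Then there is $\phi\in(0,D]$ such that, for every $K$, some nonempty $H\in\mathcal H$ satisfies:
$$\text{at least }\phi|S|\text{ edges leave each vertex set }S\text{ with }|S|\le K.\tag{5}$$
Otherwise, for each $\phi$ and a suitable $K$, we could repeatedly split off a set violating (5), deleting its vertices that have an outside neighbor. This would prove hyperfiniteness, as in [23, Proposition 2.1].

Fix $r$, and set $\lambda=\phi^2/(4D)$ and $\alpha=\lambda/(10Dr)$. Choose an integer $t$ with
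$$\alpha^{1/(2t)}\Bigl(1-\frac\lambda{2D}\Bigr)>1-\frac\lambda D.$$
Take $H$ satisfying (5) for $K=(D+1)^t$. Let $L$ be its unweighted Laplacian, and let $q\ge1$ count the eigenvalues of $L$ that are at most $\lambda$.

We first show that $q<\alpha n$, by a return-probability argument in the style of [25]. If not, the projector onto these eigenspaces has a diagonal entry at least $\alpha$, say at $v$. The matrix $M=I-L/(2D)$ is positive semidefinite, and $g=M^te_v$ is supported on at most $K$ vertices. Jensen's inequality for the spectral measure of $M$ at $v$ gives
$$\frac{\langle g,Mg\rangle}{\|g\|^2}=\frac{(M^{2t+1})_{vv}}{(M^{2t})_{vv}}\ge\bigl((M^{2t})_{vv}\bigr)^{1/(2t)}\ge\alpha^{1/(2t)}\Bigl(1-\frac\lambda{2D}\Bigr)>1-\frac\lambda D.$$
Thus $\langle g,Lg\rangle<2\lambda\|g\|^2$. On the other hand, applying (5) to the level sets of $g^2$, followed by Cauchy–Schwarz, gives
$$\phi\|g\|^2\le\sum_{ij\in E}|g_i^2-g_j^2|\le\sqrt{2D\,\langle g,Lg\rangle}\;\|g\|.$$
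This says $\langle g,Lg\rangle\ge2\lambda\|g\|^2$, a contradiction.

Now let $o$ be a head of rank $r$. Use (1) with $k=rq<\lambda n/(10D)\le n/40$. By Fact 1, some $x$ satisfies $\sum_i\psi_iu_i=0$ simultaneously for all $q$ low eigenvectors $\psi$. Therefore,
$$\sum_{ij\in E}\|u_i-u_j\|^2\ge\lambda\sum_i\|u_i\|^2\ge\lambda(n-k)\ge0.9\lambda n.$$
Edges meeting $Z(x)$ contribute at most $4Dk\le0.4\lambda n$. On every other edge, $\|u_i-u_j\|^2=2(1-\langle u_i,u_j\rangle)$. By (2) and $m\le Dn/2$,
$$\operatorname{gap}(o)\ge\frac{\lambda n}{8m}\ge\frac{\phi^2}{16D^2}.$$
This bound does not depend on $r$. ∎

### B.7 Proof of Theorem 2.6

**Lower bound.** Take $s$ and $Z$ from Lemma B.1 with $k=r+1$. The map $x\mapsto\bigl((1-s_is_j)/2\bigr)_{i<j}$ into the cube $[0,1]^{\binom n2}$ is even and Lipschitz. Its image is compact and has Hausdorff dimension at most $k$.

We push the image into the $k$-skeleton of the cube by the Federer–Fleming projection. For $h=\binom n2,\dots,k+1$, choose in each $h$-dimensional face an interior point outside the current image, and project radially from it onto the boundary of that face. These projections fix the boundaries, so they combine continuously. Each is Lipschitz on the image within its face, so the dimension bound persists and the next points can be chosen. No point leaves a closed face containing it.

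We obtain a continuous even map $p(x)$ with at most $k$ fractional coordinates. Moreover, $p_{ij}=(1-s_is_j)/2\in\{0,1\}$ whenever $i,j\notin Z(x)$.

Let $G_x$ contain each edge $ij$ independently with probability $p_{ij}(x)$. The map
$$x\mapsto\Bigl(\sum_is_i(x)\,\mathbb E\,o_i(G_x),\ \sum_is_i(x)\Bigr)\in\mathbb R^{k}$$
is continuous and odd, so it vanishes at some $x$. Fix this $x$ and put $g(G)=\sum_is_i(x)o_i(G)$.

Then $\mathbb E\,g(G_x)=0$, and one edge change moves $g$ by at most $n\eta$. At most $k$ edges are random, so the Efron–Stein inequality gives $\mathbb E\|g(G_x)\|^2\le kn^2\eta^2/4$. Choose an outcome $G$ with $\|g(G)\|^2\le kn^2\eta^2/4$.

Let $P$ and $Q$ consist of the vertices outside $Z(x)$ with $s_i=1$ and $s_i=-1$, respectively. We have $|P|+|Q|\ge n-k$, and $\sum_is_i=0$ gives $\bigl||P|-|Q|\bigr|\le k$. Hence $|P|,|Q|\ge n/2-k$. The graph $G-Z(x)$ is complete bipartite between $P$ and $Q$, so $G$ has a cut of size at least $n^2/4-kn$.

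Put $a=\sum_{i\in P}o_i(G)$ and $b=\sum_{i\in Q}o_i(G)$. Since $\|g(G)\|\le n$,
$$-4\langle a,b\rangle\le\|a-b\|^2\le(\|g(G)\|+k)^2\le\frac{kn^2\eta^2}4+3kn.$$
At most $kn$ edges meet $Z(x)$. Therefore,
$$\operatorname{val}(G)\le\frac{|P||Q|-\langle a,b\rangle}2+kn\le\frac{n^2}8+\frac{kn^2\eta^2}{32}+2kn.$$

**Rank $n$.** Let $A$ be the adjacency matrix of $G$, and let $X(G)$ be the Euclidean projection of $-A/(8\varepsilon)$ onto $\mathcal E_n$. It maximizes the SDP objective minus $\varepsilon\|X\|_F^2$, so it loses at most $\varepsilon n^2$. Output the rows of $X(G)^{1/2}$.

Projection is nonexpansive, so one edge change moves $X$ by at most $\sqrt2/(8\varepsilon)$ in Frobenius norm. The Powers–Størmer inequality, $\|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_{\mathrm{tr}}$ for $X,Y\succeq0$, together with $\|\cdot\|_{\mathrm{tr}}\le\sqrt n\,\|\cdot\|_F$, gives $n\eta^2\le\sqrt{2n}/(8\varepsilon)$. Hence $\eta^2\le1/(\varepsilon\sqrt n)$. ∎
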